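\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Exact Extremal Values in the Small-Coefficient Khintchine Inequality, with an Application to the $\pi/2$ Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every sufficiently small $\beta$, we determine exactly the supremum and the infimum of $\E|\sum_i w_iX_i|$ over Rademacher sums with $\norm{w}_2=1$ and $\norm{w}_\infty\le\beta$. This gives the best possible form of Yu's estimate $\sqrt{2/\pi}+O(\beta^2)$. Equal weights are extremal unless $\beta^{-2}$ lies just above an integer, where a Gaussian component enters the supremum or a pair of small weights enters the infimum. For arbitrary unit vectors we prove a two-sided expansion in $\sum_i w_i^4$ and $(\sum_i|w_i|^3)^2$, with optimal coefficients and error $O(\sum_iw_i^6)$. We also show that the best constant in Yu's inequality over the whole range $0<\beta\le1$ is $3(\sqrt3/2-\sqrt{2/\pi})$. As an application, we find the exact maximum of the level-1 Fourier weight of a Boolean function for most small values of the bound on its level-1 coefficients.
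\end{abstract}

\section{Introduction}

Consider independent uniform signs $X_1,X_2,\dots$ and a standard Gaussian variable $Z$ independent of them. To a unit vector $w\in\mathbb R^n$ we attach
\[
W=\sum_{i=1}^n w_iX_i,\qquad L_j=\sum_{i=1}^n|w_i|^j .
\]
When $\norm w_\infty\le\beta$ with $\beta$ small, $\E|W|$ is close to $\gamma:=\E|Z|=\sqrt{2/\pi}$. K\"onig, Sch\"utt and Tomczak-Jaegermann \cite{kst} bounded the difference by $(1-\gamma)\beta$. Using Stein's method, Yu \cite{yu} obtained
\begin{equation}\label{eq:yu}
\bigl|\E|W|-\gamma\bigr|\le C\beta^2\qquad(\beta\le\beta_0)
\end{equation}
with unspecified universal constants $C$ and $\beta_0$.

Two other works give finer information. Put $S_k=X_1+\dots+X_k$ and
\[
b_k=\frac{\E|S_k|}{k},\quad A_k=\frac{\E|S_k|}{\sqrt k},\quad
\mu(s)=\log\frac{\sqrt{s/2}\;\Gamma(s/2)}{\Gamma((s+1)/2)},\quad M_\pm(s)=\gamma e^{\pm\mu(s)} .
\]
Then $A_k=M_+(k)$ for odd $k$ and $A_k=M_-(k)$ for even $k$. Haagerup \cite[Section 1]{haagerup} proved that
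\begin{equation}\label{eq:haagerup}
\E|W|\ge\sum_{i:\,w_i\ne0}w_i^2\,M_-(w_i^{-2}).
\end{equation}
Ky and Dang \cite[Section 2.1]{kydang} recently reported the inequality $\sum_iB^{-1}(|\widehat f_{\{i\}}|)\le1$ for $f:\{\pm1\}^n\to[-1,1]$, where $B(1/s)=M_+(s)/\sqrt s$. These results lead to the envelopes
\begin{equation}\label{eq:env}
M_-(\beta^{-2})\le\E|W|\le M_+(\beta^{-2}).
\end{equation}
The left inequality follows from \eqref{eq:haagerup}. The right one is essentially a dual consequence of the Ky--Dang inequality, so we do not claim it as new, although we include a short independent proof. Each envelope is attained when $\beta^{-2}$ is an integer of the appropriate parity.

Here we solve both extremal problems for every small $\beta$. Let $G_+(\beta)$ and $G_-(\beta)$ be the supremum and the infimum of $\E|W|$ over all $n\ge1$ and all unit vectors $w\in\mathbb R^n$ with $\norm w_\infty\le\beta$. Thus $G_+$ is the function $G$ of \cite{yu}.

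\begin{thm}[Exact Small-Coefficient Khintchine Bounds]\label{thm:main}
There is a universal $\beta_0>0$ such that the following holds for $0<\beta\le\beta_0$.
\begin{enumerate}
\item[(i)] Write $\beta^{-2}=m+d$ with $m$ odd and $0\le d<2$. Then
\[
G_+(\beta)=\max\Bigl\{A_{m+2},\ \beta\,\E\bigl|S_m+\sqrt d\,Z\bigr|\Bigr\},
\]
and $G_+(\beta)=A_{m+2}$ whenever $d\ge2/m$.
\item[(ii)] Write $\beta^{-2}=m+d$ with $m$ even and $0\le d<2$. Then
\[
G_-(\beta)=\min\Bigl\{A_{m+2},\ \beta\,b_m\bigl(m+\sqrt{d/2}\bigr)\Bigr\},
\]
and $G_-(\beta)=A_{m+2}$ if and only if $d\ge2/(2m+3)^2$.
\end{enumerate}
\end{thm}

Whereas the envelopes \eqref{eq:env} are smooth and strictly monotone, the true extremal functions consist of long plateaus joined by short ramps. As in \cite{yu}, we do not compute $\beta_0$.

The four values arise as follows. In both parts, $m+2$ equal weights are admissible and give $A_{m+2}$. In (i), take $m$ weights $\beta$ and $N$ weights $\beta\sqrt{d/N}$, and let $N\to\infty$. In (ii), take $m$ weights $\beta$ and two weights $\beta\sqrt{d/2}$, and use $\E|S_m+y|=b_m(m+|y|)$ for $|y|\le2$. For $m=2$, this last shape is the four-coordinate extremizer of Fang and Wang \cite{fangwang} in the stability problem for Szarek's inequality; see also Xie \cite{xie}.

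Our second result replaces $\beta^2$ by quantities that depend on the whole vector. It needs no smallness assumption.

\begin{thm}[Two-Sided Expansion]\label{thm:exp}
There is a universal $C$ such that every unit vector $w$ satisfies
\[
-\frac{L_3^2}{3}-CL_6\ \le\ \frac{\E|W|}{\gamma}-1-\frac{L_4}{12}\ \le\ \frac{L_3^2}{6}+CL_6 .
\]
In particular, $\bigl|\E|W|-\gamma\bigr|\le\bigl(\gamma/4+C\norm w_\infty^2\bigr)\sum_iw_i^4$.
\end{thm}

For $k$ equal weights we have $L_3^2=L_4=1/k$ and $A_k/\gamma=1\pm\frac1{4k}+O(k^{-2})$, with the plus sign for odd $k$. Hence the coefficients $1/6$, $1/3$ and $\gamma/4$ are optimal. When $\norm w_\infty\to0$ and $L_3^2=o(L_4)$, the theorem gives the precise asymptotics $\E|W|-\gamma\sim\gamma L_4/12$.

We also identify the best constant in \eqref{eq:yu} when $\beta$ is unrestricted.

\begin{thm}[Best Constant for All $\beta$]\label{thm:const}
Every unit vector $w$ satisfies
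\[
\bigl|\E|W|-\gamma\bigr|\le C_*\norm w_\infty^2,\qquad C_*=3\Bigl(\frac{\sqrt3}{2}-\sqrt{\frac2\pi}\Bigr)=0.2044\ldots,
\]
with equality for $w=(1,1,1)/\sqrt3$.
\end{thm}

The proofs place $|x|$ between two band-limited functions. This forces a nearly extremal $w/\beta$ to be close to a $0$--$1$ vector of the correct parity, and a local analysis then identifies the optimum. The closest relative of this rigidity step is the asymptotic stability of odd majorities reported in \cite{kydang}, which also rests on an expansion that retains parity.

\section{Preliminaries}

This section collects five lemmas. Throughout, $c$, $C$ and the constants implicit in $O(\cdot)$ are positive and universal. We use the standard formulas $b_k=\Prob(S_k=0)$ for even $k$ and $b_k=\Prob(S_{k-1}=0)$ for odd $k$. They give $\max_j\Prob(S_k=j)\le b_k$ and
\begin{equation}\label{eq:ratio}
\frac{A_{k+2}^2}{A_k^2}=\frac{k(k+2)}{(k+1)^2}\quad(k\text{ odd}),\qquad
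\frac{A_{k+2}^2}{A_k^2}=\frac{(k+1)^2}{k(k+2)}\quad(k\text{ even}).
\end{equation}
By Cauchy--Schwarz, $L_3^2\le L_4$ and $L_4^2\le L_6$.

\subsection{The Gamma Quotient}

\begin{lem}\label{lem:mu}
The function $\mu$ is strictly decreasing on $(0,\infty)$ and satisfies
\[
\frac1{4s}-\frac1{24s^3}\le\mu(s)\le\frac1{4s}.
\]
The function $s(e^{\mu(s)}-1)$ is decreasing on $[3,\infty)$.
\end{lem}

\begin{proof}
The integral formula for $\Gamma'/\Gamma$ gives $\mu'(s)=-\frac12\int_0^\infty e^{-st}\tanh(t/2)\,dt$. Since $\mu(\infty)=0$,
\[
\mu(s)=\frac14\int_0^\infty e^{-st}\,\frac{\tanh(t/2)}{t/2}\,dt ,
\]
and the bounds follow from $x-x^3/3\le\tanh x\le x$ for $x\ge0$.

Integration by parts gives $s\mu'(s)=-\frac14\int_0^\infty e^{-st}\sech^2(t/2)\,dt$. Moreover,
\[
\tanh x-x\sech^2x=\int_0^x2y\sech^2y\,\tanh y\,dy\le\tfrac23x^3 .
\]
Hence $\mu+s\mu'\le1/(12s^3)$. For $s\ge3$ we have $\frac{53}{216s}\le\mu\le\frac1{12}$, so
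\[
e^{-\mu}-1+\mu\ge\frac{35}{72}\mu^2>\frac1{36s^2}\ge\frac1{12s^3}.
\]
Therefore $(s(e^\mu-1))'=e^\mu\bigl[(\mu+s\mu')-(e^{-\mu}-1+\mu)\bigr]<0$.
\end{proof}

Together with \eqref{eq:haagerup}, the lemma gives the left side of \eqref{eq:env}, as well as
\begin{equation}\label{eq:low}
\E|W|\ge\gamma(1-L_4/4).
\end{equation}

\subsection{One-Sided Approximation of the Absolute Value Function}

The functions $g_\pm$ in the next proof come from the Beurling--Selberg theory \cite{vaaler,clv}. Applying such functions to characteristic functions goes back to Prawitz \cite{prawitz}. We verify directly the properties that we need.

Let $v_+(t)=1/\sin t$ and $v_-(t)=\cot t$. Both decrease on $(0,\pi/2]$. The power series of $t/\sin t$ and $t\cot t$ show that on this interval
\begin{equation}\label{eq:kernel}
t/3\le\pm(tv_\pm(t))'\le Ct .
\end{equation}
For a function $\phi$, set $\Delta_\pm(t)=\phi(t)\pm\phi(\pi-t)$ and
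\begin{align*}
P_\pm(\phi)&=\frac2\pi\Bigl(v_\pm(\pi/2)-\int_0^{\pi/2}v_\pm'(t)(1-\phi(t))\,dt\Bigr),\\
D_\pm(\phi)&=\frac2{\pi^2}\int_0^{\pi/2}\bigl|(tv_\pm(t))'\bigr|\,\Delta_\pm(t)\,dt .
\end{align*}

\begin{lem}\label{lem:sandwich}
Let $a\in\mathbb R^n$, $S=\sum_ia_iX_i$ and $\phi(t)=\prod_i\cos(a_it)$. Then
\[
P_-(\phi)+D_-(\phi)\le\E|S|\le P_+(\phi)-D_+(\phi).
\]
If $\norm a_\infty\le1$, then $\Delta_\pm\ge0$ on $[0,\pi/2]$.
\end{lem}

\begin{proof}
Define the even continuous functions
\[
g_\pm(x)=\frac2{\pi^2}\Bigl(1\pm\cos\pi x+x\int_0^\pi(\pi-t)v_\pm(t)\sin(xt)\,dt\Bigr),
\]
and put $V_+(y)=1/\sinh y$, $V_-(y)=\coth y$. For $x>0$, integrate $(\pi-z)v_\pm(z)e^{ixz}$ around the half-strip $0<\Re z<\pi$, $\Im z>0$, with a quarter-circle indentation at $0$. The residue at $0$ is $\pi$, and the singularity at $\pi$ is removable. Since $v_\pm(iy)=-iV_\pm(y)$ and $v_\pm(\pi+iy)=\pm iV_\pm(y)$, imaginary parts give
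\[
\int_0^\pi(\pi-t)v_\pm(t)\sin(xt)\,dt=\frac{\pi^2}2-(1\pm\cos\pi x)\int_0^\infty yV_\pm(y)e^{-xy}\,dy .
\]
Thus
\[
g_\pm(x)-x=\frac2{\pi^2}(1\pm\cos\pi x)\int_0^\infty\bigl(1-yV_\pm(y)\bigr)xe^{-xy}\,dy .
\]
As $yV_+(y)\le1\le yV_-(y)$, we conclude that $g_-(x)\le|x|\le g_+(x)$ on $\mathbb R$.

Now use $\E[S\sin(tS)]=-\phi'(t)$, and fold the integral at $\pi/2$ by means of $v_\pm(\pi-t)=\pm v_\pm(t)$:
\[
\E g_\pm(S)=\frac2{\pi^2}\Bigl(\Delta_\pm(0)+\int_0^{\pi/2}tv_\pm\Delta_\pm'\,dt+\pi\int_0^{\pi/2}v_\pm\,(1-\phi)'\,dt\Bigr).
\]
Integrate both terms by parts. We have $tv_\pm(t)\to1$ as $t\to0$, $\Delta_+(\pi/2)=2\phi(\pi/2)$ and $v_-(\pi/2)=0$. The result is $\E g_\pm(S)=P_\pm(\phi)\mp D_\pm(\phi)$.

Finally, if $0\le u\le1$ and $0\le t\le\pi/2$, then $ut\le u(\pi-t)\le\pi-ut$. Hence $|\cos(u(\pi-t))|\le\cos(ut)$. Multiplying over $u=|a_i|$ gives $|\phi(\pi-t)|\le\phi(t)$.
\end{proof}

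\subsection{Taylor Expansion of the Two Bounds}

\begin{lem}\label{lem:expand}
Let $w$ be a unit vector, $L_3\le h\le1$, and $\phi(t)=\prod_i\cos(w_it/h)$. With $c_+=1/6$ and $c_-=-1/3$,
\[
hP_\pm(\phi)=\gamma\Bigl(1+\frac{L_4}{12}+c_\pm h^2\Bigr)+O(L_6+h^4),\qquad hD_\pm(\phi)\ge-Ch^4 .
\]
\end{lem}

\begin{proof}
Put $\chi(x)=\prod_i\cos(w_ix)$ and $T=\pi/(2h)$. For $y\ge0$ we have $|\cos y|\le e^{-(\sin^2y)/2}$ and $|\sin y|\ge y(1-y/\pi)_+$. Apply Jensen's inequality with weights $w_i^2$ to the convex function $(1-y/\pi)_+^2$. Since $L_3\le h$, this gives
\[
|\chi(x)|\le\exp\bigl(-\tfrac12x^2(1-hx/\pi)^2\bigr)\qquad(0\le x\le2T).
\]
The right side is invariant under $x\mapsto2T-x$. Hence, for $0\le x\le T$,
\begin{equation}\label{eq:decay}
|\chi(x)|\le e^{-x^2/8},\qquad|\chi(2T-x)|\le e^{-x^2/2}+hx^3e^{-x^2/8}.
\end{equation}
On the same interval,
\begin{equation}\label{eq:edge}
\chi(x)=e^{-x^2/2}\Bigl(1-\frac{L_4x^4}{12}\Bigr)+O\bigl(L_6(x^6+x^8)e^{-x^2/8}\bigr).
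\end{equation}
Indeed, if $L_6x^6\le1$, then $|w_i|x\le1$ for all $i$. So $\log\chi(x)=-x^2/2-L_4x^4/12-\eta$ with $0\le\eta\le CL_6x^6$. Now use $L_4^2\le L_6$ and $|e^{-u-\eta}-1+u|\le\eta+u^2/2$ for $u\ge0$. If $L_6x^6>1$, then both $1$ and $L_4x^4$ are at most $L_6(x^6+x^8)$, and \eqref{eq:edge} follows from \eqref{eq:decay}.

Write $v_\pm'(t)=-t^{-2}+\rho_\pm(t)$. Then $\rho_\pm(t)=c_\pm+O(t^2)$ on $(0,\pi/2]$ and $\int_0^{\pi/2}\rho_\pm=v_\pm(\pi/2)-2/\pi$. Consequently
\[
\frac\pi2\,hP_\pm(\phi)=\frac1T+\int_0^T\frac{1-\chi(x)}{x^2}\,dx+h^2\int_0^T\rho_\pm(hx)\chi(x)\,dx .
\]
Insert \eqref{eq:edge} and write $1/T=\int_T^\infty x^{-2}dx$. The Gaussian tails beyond $T$ contribute $O(h^4)$, and $h^2L_4\le h^4+L_6$. Each of $(1-e^{-x^2/2})/x^2$, $x^2e^{-x^2/2}$ and $e^{-x^2/2}$ has integral $\sqrt{\pi/2}$ over $(0,\infty)$. This proves the first assertion.

Since $L_6\le L_4\le L_3\le h$, estimates \eqref{eq:decay} and \eqref{eq:edge} give
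\[
\Delta_\pm(hx)\ge\chi(x)-|\chi(2T-x)|\ge-Ch(1+x^8)e^{-x^2/8}\qquad(0\le x\le T).
\]
The second assertion follows from \eqref{eq:kernel} and the substitution $t=hx$.
\end{proof}

\subsection{Perturbations of Equal Weights}

For $2\le k\le n$ and $\xi\in\mathbb R^n$, put $T_\xi=\sum_i\xi_iX_i$ and define $R(\xi)$ by
\begin{equation}\label{eq:R}
\E|S_k+T_\xi|=b_k\Bigl(k+\sum_{i\le k}\xi_i+R(\xi)\Bigr).
\end{equation}

\begin{lem}\label{lem:local}
\begin{enumerate}
\item[(a)] If $k$ is odd, then $0\le R(\xi)\le C\norm\xi_2^4$ for $\norm\xi_2\le1/2$. For $r\le1/4$, the function $R$ is $Cr^3$-Lipschitz on the ball $\norm\xi_2\le r$.
\item[(b)] If $k$ is even, then $R(\xi)\ge\bigl(\frac12\sum_{i>k}\xi_i^2\bigr)^{1/2}$. If also $\sum_{i\le k}\xi_i=0$, then $R(\xi)\ge c\norm\xi_2$.
\end{enumerate}
\end{lem}

\begin{proof}
With $\sgn0=0$, we have $\E[X_i\sgn S_k]=b_k$ for $i\le k$. Therefore
\begin{equation}\label{eq:Rint}
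b_kR(\xi)=\E\bigl[\,|S_k+T_\xi|-(S_k+T_\xi)\sgn S_k\bigr],
\end{equation}
and the integrand is nonnegative and convex in $\xi$.

Let $\bar\xi=k^{-1}\sum_{i\le k}\xi_i$ and $T'=T_\xi-\bar\xi S_k$. Given $S_k=j$,
\[
T'=2\sum_{i\in J}(\xi_i-\bar\xi)+\sum_{i>k}\xi_iX_i ,
\]
where $J$ is a uniform subset of $\{1,\dots,k\}$ of size $(k+j)/2$. By Hoeffding's theorem \cite[Theorem 4]{hoeffding}, the mean of a convex function of a sample sum does not decrease when sampling without replacement is changed to sampling with replacement. After this change, the sum over $J$ has at most $k$ independent centered terms, each with variance at most $\norm\xi_2^2/k$ and fourth moment at most $\norm\xi_2^4/k$. Hence
\begin{equation}\label{eq:four}
\E[(T')^4\mid S_k=j]\le C\norm\xi_2^4 .
\end{equation}

(a) As $|\bar\xi|\le1/2$, the integrand in \eqref{eq:Rint} is at most
\[
2(|T_\xi|-|S_k|)_+\le2(|T'|-|S_k|/2)_+\le16\,(T')^4/|S_k|^3 .
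\]
Use \eqref{eq:four} and $\Prob(S_k=j)\le b_k$, and sum over odd $j$. This gives the quartic bound. The Lipschitz bound follows because a convex function with values in $[0,H]$ on a ball of radius $2r$ is $(H/r)$-Lipschitz on the concentric ball of radius $r$.

(b) Restricting \eqref{eq:Rint} to $\{S_k=0\}$ gives $R(\xi)\ge\E[\,|T_\xi|\mid S_k=0]$. By Jensen's inequality, this is at least $\E|\sum_{i>k}\xi_iX_i|$. The first claim now follows from Szarek's inequality $\E|\sum_ia_iX_i|\ge\norm a_2/\sqrt2$ \cite{szarek}. If $\bar\xi=0$, then
\[
\E[T_\xi^2\mid S_k=0]=\frac k{k-1}\sum_{i\le k}\xi_i^2+\sum_{i>k}\xi_i^2\ge\norm\xi_2^2 .
\]
The second claim follows from \eqref{eq:four} and H\"older's inequality $(\E Y^2)^3\le(\E|Y|)^2\,\E Y^4$.
\end{proof}

\subsection{Gaussian Comparison in the Far Tail}

The next auxiliary fact explains the Gaussian term in Theorem \ref{thm:main}(i). A comparison up to a factor $1+o(1)$ follows from Pinelis's tail bound \cite{pinelis}, but we need the factor $1$. The proof uses exponential tilting and the Margulis--Russo differentiation formula (see \cite{odonnell}).

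\begin{lem}\label{lem:tail}
There is a universal $x_0$ such that $\E(W-x)_+\le\E(Z-x)_+$ for every unit vector $w$ and every $x\ge x_0$.
\end{lem}

\begin{proof}
Fix $n$ and $x>0$, and let $w$ maximize $\E(W-x)_+$ on the unit sphere. After changing signs and deleting zero coordinates, we may assume that all $w_i>0$. Put $F=\{W>x\}$, $p=\Prob(F)$ and $\kappa=\E[W\mathbf 1_F]$. We may assume $p>0$. Every unit vector $w'$ satisfies
\[
\sum_iw_i'\,\E[X_i\mathbf 1_F]-xp\le\E\Bigl(\sum_iw_i'X_i-x\Bigr)_+\le\kappa-xp,
\]
with equality for $w'=w$. Hence $\E[X_i\mathbf 1_F]=\kappa w_i$.

Define $z$ by $\Prob(Z>z)=p$, and let $\nu=e^{-z^2/2}/\sqrt{2\pi}$. Since $p\le x^{-2}$, we can make $z$ as large as we wish by the choice of $x_0$. It suffices to prove $\kappa\le\nu$, for then
\[
\kappa-xp\le\E[(Z-x)\mathbf 1_{\{Z>z\}}]\le\E(Z-x)_+ .
\]

Let $p(t)$ be the probability of $F$ when the signs are independent with means $\tanh(w_it)$. Put $Y_i=W-w_iX_i$. Coordinate $i$ is pivotal on the event $F_i=\{x-w_i<Y_i\le x+w_i\}$, and $\Prob(F_i)=2\kappa w_i$. Differentiating in each mean and then applying Jensen's inequality, we get for all real $t$
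\[
p'(t)=\frac{\kappa}{\prod_j\cosh(w_jt)}\sum_iw_i^2\,\frac{\E[e^{tY_i}\mid F_i]}{\cosh(w_it)}\ \ge\ \kappa\,e^{ty-t^2/2-\psi(t)},
\]
where $y=\sum_iw_i^2\,\E[Y_i\mid F_i]$ and
\[
\psi(t)=\sum_i\bigl[(1+w_i^2)\log\cosh(w_it)-w_i^2t^2/2\bigr].
\]

Let $U_\pm$ have density proportional to $e^{\pm zt-t^2/2}$ on $(0,\infty)$. The normalizing integrals are $(1-p)/\nu$ and $p/\nu$, respectively. We have $\int_0^\infty p'\le1-p$ and $\int_{-\infty}^0p'\le p$, and $\psi$ is even. Another application of Jensen's inequality yields
\[
\log(\kappa/\nu)\le\E\psi(U_\pm)\mp(y-z)\,\E U_\pm .
\]
Dividing by $\E U_\pm$ and adding eliminates $y$. It therefore remains to show that
\begin{equation}\label{eq:psi}
\frac{\E\psi(U_+)}{\E U_+}+\frac{\E\psi(U_-)}{\E U_-}\le0 .
\end{equation}

Clearly $\psi(t)\le L_4t^2/2$. Choose $c$ with $u^2/2-\log\cosh u\ge2c\min(u^2,u^4)$ for all $u$. For $t\ge0$, the $i$th term of $\psi$ is at most $w_i^4(t^2/2-2ct^4)$ if $w_it\le1$, and at most $w_i^2(t-2ct^2)$ otherwise. Both bounds are at most $-cw_i^4t^2$ once $t$ exceeds a universal constant. Thus $\psi(t)\le L_4(C-ct^2)$ for all $t\ge0$.

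Finally, $\E U_+\ge z$, and integration by parts gives $2\E U_-=\E[U_-^2(z+U_-)]\ge z\,\E U_-^2$. So the left side of \eqref{eq:psi} is at most $L_4(C/z-cz+1/z)$, which is negative for large $z$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We treat the two parts together, with upper signs for (i) and lower signs for (ii). Let $w$ be admissible, with nonnegative coordinates. In view of the examples in the introduction, it is enough to assume that
\begin{equation}\label{eq:assume}
\pm\bigl(\E|W|-A_{m+2}\bigr)>0
\end{equation}
and to bound $\E|W|$ by the second expression in the theorem. Put $a=w/\beta\in[0,1]^n$, $S=W/\beta$ and $\phi(t)=\prod_i\cos(a_it)$.

\medskip\noindent\emph{Step 1: $a$ is close to a $0$--$1$ vector of the correct parity.}
By Lemma \ref{lem:mu}, $A_{m+2}=\gamma(1\pm\beta^2/4)+O(\beta^4)$. We always have $L_3\le\beta$, $L_4\le\beta^2$ and $L_6\le\beta^4$. In case (ii), \eqref{eq:low} and \eqref{eq:assume} also give $L_4\ge\beta^2-O(\beta^4)$. In either case, Lemmas \ref{lem:sandwich} and \ref{lem:expand} with $h=\beta$ yield
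\[
\pm(\E|W|-\gamma)\le\frac\gamma4\beta^2+O(\beta^4)-\beta D_\pm(\phi).
\]
Comparing with \eqref{eq:assume}, we get $D_\pm(\phi)\le C\beta^3$.

Since $\Delta_\pm\ge0$, estimate \eqref{eq:kernel} provides $t\in[0,\beta^{4/3}]$ with $\Delta_\pm(t)=O(\beta^{1/3})$. Also $|\phi'|\le\E|S|\le1/\beta$. It follows that
\[
1\pm\phi(\pi)=\Delta_\pm(0)=O(\beta^{1/3}).
\]
Reorder the coordinates so that $K=\{i:a_i>1/2\}=\{1,\dots,k\}$, and let $\xi=a-\mathbf 1_K$. Then $|\xi_i|\le1/2$ and
\[
\phi(\pi)=(-1)^k\prod_i\cos(\pi\xi_i),\qquad0\le\prod_i\cos(\pi\xi_i)\le e^{-\pi^2\norm\xi_2^2/2}.
\]
For small $\beta$, this forces $k\equiv m\pmod2$ and $\norm\xi_2^2=O(\beta^{1/3})$. From now on we decrease $\beta_0$ whenever $\norm\xi_2$ has to be smaller than a universal constant.

\medskip\noindent\emph{Step 2: $k=m$.}
Let $\ell=\sum_{i\le k}(1-a_i)\ge0$. Expanding $\norm a_2^2$ gives
\begin{equation}\label{eq:norm}
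m+d=k-2\ell+\norm\xi_2^2 .
\end{equation}
Hence $k>m-1$, that is, $k\ge m$.

Write $a=\alpha(\mathbf 1_K+\zeta)$ with $\zeta\perp\mathbf 1_K$. Here $\alpha>1/2$ is the mean of $a_1,\dots,a_k$, and $\alpha\zeta$ is an orthogonal projection of $\xi$. So $\norm\zeta_2\le2\norm\xi_2$. By \eqref{eq:R},
\[
\E|W|=A_k\,\frac{1+R(\zeta)/k}{\sqrt{1+\norm\zeta_2^2/k}} .
\]
Lemma \ref{lem:local} gives $R(\zeta)\le C\norm\zeta_2^4$ in case (i) and $R(\zeta)\ge c\norm\zeta_2$ in case (ii). As $\zeta$ is small, $\pm(\E|W|-A_k)\le0$. By \eqref{eq:assume} and the monotonicity of $\mu$, we obtain $k<m+2$. Thus $k=m$.

Now \eqref{eq:norm} reads $\norm\xi_2^2=d+2\ell$, so both $d$ and $\ell$ are small. Split $\xi=\xi'+\xi''$ into its parts on $K$ and off $K$, and put $\sigma=\norm{\xi''}_2$. Since $\norm{\xi'}_2\le\norm{\xi'}_1=\ell\le1$,
\begin{equation}\label{eq:sigma}
d+\ell\le\sigma^2\le d+2\ell,\qquad\E|S|=b_m\bigl(m-\ell+R(\xi)\bigr).
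\end{equation}

\medskip\noindent\emph{Step 3: the supremum.}
Let $\tilde\xi=(\sqrt d/\sigma)\xi''$, with $\tilde\xi=0$ if $\sigma=0$. Then $\|\tilde\xi\|_2=\sqrt d$ and $\sigma\|\xi''-\tilde\xi\|_2\le\sigma^2-d\le2\ell$. Apply the Lipschitz bound of Lemma \ref{lem:local}(a) first between $\xi$ and $\xi''$, and then between $\xi''$ and $\tilde\xi$:
\[
R(\xi)\le R(\tilde\xi)+C\norm\xi_2^3\,\ell+2C\sigma^2\ell\le R(\tilde\xi)+\ell .
\]
By \eqref{eq:sigma},
\begin{equation}\label{eq:reduce}
\E|S|\le b_m\bigl(m+R(\tilde\xi)\bigr)=\E|S_m+T_{\tilde\xi}|,
\end{equation}
where $T_{\tilde\xi}$ is independent of $S_m$ and has variance $d$.

For symmetric $Y$ we have $\E|j+Y|=|j|+2\E(Y-|j|)_+$. Since $|S_m|\ge1$ and $d\le x_0^{-2}$, Lemma \ref{lem:tail} applies conditionally on $S_m$ (there is nothing to prove if $d=0$). It gives $\E|S|\le\E|S_m+\sqrt d\,Z|$, which proves the formula for $G_+$.

Inequality \eqref{eq:reduce} also gives $\E|S|\le b_m(m+Cd^2)$. Combining this with \eqref{eq:assume} and \eqref{eq:ratio}, we find
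\[
m+d<\Bigl(1+\frac{Cd^2}m\Bigr)^2\Bigl(m+\frac1{m+2}\Bigr)=m+\frac1{m+2}+O(d^2).
\]
As $d$ is small, this implies $d<2/m$. So no admissible vector satisfies \eqref{eq:assume} when $d\ge2/m$, and (i) is proved.

\medskip\noindent\emph{Step 4: the infimum.}
By \eqref{eq:sigma} and Lemma \ref{lem:local}(b),
\[
\E|S|\ge b_m\Bigl(m-\ell+\sqrt{(d+\ell)/2}\Bigr)\ge b_m\Bigl(m+\sqrt{d/2}\Bigr),
\]
because $u\mapsto\sqrt{u/2}$ has derivative at least $1$ on $(0,1/8]$. This proves the formula for $G_-$.

To compare its two terms for any $d\in[0,2)$, put $x=\sqrt{d/2}<1$. By \eqref{eq:ratio}, the second term is smaller than $A_{m+2}$ exactly when
\[
0<(m+1)^2(m+2x^2)-(m+2)(m+x)^2=m(1-x)\bigl(1-(2m+3)x\bigr).
\]
This is the condition $d<2/(2m+3)^2$, and (ii) follows. \qed

\section{Proofs of Theorems \ref{thm:exp} and \ref{thm:const}}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Take $h=L_3$, apply Lemma \ref{lem:sandwich} to $S=W/h$, and insert Lemma \ref{lem:expand}. All errors are $O(L_6)$, since $h^4\le L_4^2\le L_6$. The last assertion follows from $L_3^2\le L_4$ and $L_6\le\norm w_\infty^2L_4$.
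\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Let $\beta=\norm w_\infty$ and $s=\beta^{-2}$. By \eqref{eq:low}, $\gamma-\E|W|\le\gamma\beta^2/4$, and $\gamma/4<0.2<C_*$.

For the other direction, let $\phi(t)=\prod_i\cos(w_it/\beta)$. The function $-t^{-2}\log\cos t$ increases on $(0,\pi/2)$, so $\phi\ge\cos^s$ there. Lemma \ref{lem:sandwich} and an integration by parts give
\[
\E|W|\le\beta P_+(\phi)\le\beta P_+(\cos^s)=\frac{2\sqrt s}\pi\int_0^{\pi/2}\cos^{s-1}t\,dt=M_+(s).
\]
As $M_+$ decreases, this proves the right side of \eqref{eq:env}. If $s\ge3$, Lemma \ref{lem:mu} gives $s(M_+(s)-\gamma)\le3(M_+(3)-\gamma)=C_*$, as required.

If $s<3$, let $Y$ be $W$ with a largest term removed. Then
\[
\E|W|=\E\max(\beta,|Y|)\le\beta+\frac{\E Y^2}{4\beta}=\frac{3\beta+\beta^{-1}}4 .
\]
The right side is convex in $u=\beta^2\in[1/3,1]$. It equals $\gamma+C_*u$ at $u=1/3$, and at $u=1$ it equals $1<\gamma+C_*=1.0023\ldots$. Hence it is at most $\gamma+C_*u$ throughout. Three equal weights give $\E|W|=\sqrt3/2=\gamma+C_*/3$.
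\end{proof}

\section{Application to Level-1 Fourier Weight}

The plateaus of $G_+$ carry over to Boolean functions. They show that a single majority function stays exactly optimal over a whole interval of constraints.

\subsection{An Exact Form of the $\frac\pi2$ Theorem}

For $f:\{\pm1\}^n\to[-1,1]$, write
\[
\widehat f_{\{i\}}=\E[f(X)X_i],\qquad W_1(f)=\sum_i\widehat f_{\{i\}}^{\,2},\qquad\theta=\max_i|\widehat f_{\{i\}}| .
\]
For odd $k$, the majority $\mathrm{Maj}_k=\sgn S_k$ has $\theta=b_k$ and level-1 weight $A_k^2$.

\begin{thm}[Exact Optimality of Majority]\label{thm:bool}
For every sufficiently large odd $k$, every $n$, and every $f:\{\pm1\}^n\to[-1,1]$,
\[
\theta\le\Bigl(1-\frac2{k^2}\Bigr)b_k\quad\Longrightarrow\quad W_1(f)\le W_1(\mathrm{Maj}_{k+2}).
\]
\end{thm}

Thus the maximum of $W_1(f)$ subject to $\theta\le t$ equals $W_1(\mathrm{Maj}_{k+2})$ for all $t\in[b_{k+2},(1-2k^{-2})b_k]$. Since $b_{k+2}=\frac k{k+1}b_k$, this covers all but a fraction $O(1/k)$ of the interval $[b_{k+2},b_k]$.

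The classical bound is $W_1(f)\le2/\pi+O(\theta)$ \cite{kkmo,odonnell}, and Yu \cite{yu} reduced the error to $O(\theta^2)$. The inequality of Ky and Dang gives the exact maximum at the points $t=b_k$. They also conjecture a polygonal refinement, and report it for small coefficients \cite[Section 2.1]{kydang}. It yields $W_1(f)\le t^2/P(t)$, where $P$ interpolates linearly the values $P(b_j)=1/j$ for odd $j$. On $[b_{k+2},b_k]$, the function $P$ is the tangent to $t^2/A_{k+2}^2$ at $b_{k+2}$. So that bound is strictly larger than the one in Theorem \ref{thm:bool} whenever $b_{k+2}<t\le(1-2k^{-2})b_k$.

\subsection{Proof of Theorem \ref{thm:bool}}

We use the standard reduction to Rademacher sums, as in \cite{odonnell,yu}. Suppose that $W_1(f)>A_{k+2}^2$, and put $w_i=\widehat f_{\{i\}}/\sqrt{W_1(f)}$. Then $w$ is a unit vector and
\[
\sqrt{W_1(f)}=\E[fW]\le\E|W| .
\]
By \eqref{eq:ratio}, $A_{k+2}^2=kb_k^2\bigl(1-(k+1)^{-2}\bigr)$. The hypothesis on $\theta$ therefore gives
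\[
\norm w_\infty^{-2}=\frac{W_1(f)}{\theta^2}>k\Bigl(1-\frac1{k^2}\Bigr)\Bigl(1+\frac4{k^2}\Bigr)\ge k+\frac2k .
\]
Theorem \ref{thm:main}(i), with $m=k$ and $d=2/k$, now yields $\E|W|\le A_{k+2}$. This contradicts $W_1(f)>A_{k+2}^2$. \qed

\end{document}
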